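\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Link deletion applied to strategyproof PageRank ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm, called FadeRank, that orders the $m$ results of a query so that no page can change its expected number of clicks by editing its outlinks or by building a private link farm that receives no teleportation. This guarantee is exact on every web graph. It holds for any given completely monotone click model, which includes the geometric, power-law and logarithmic position discounts. For a fixed damping factor, with probability at least $1-\delta$, no result is listed above another whose PageRank is larger by more than a factor polylogarithmic in $m/\delta$. When pages care about their expected position, a variant achieves a constant factor with probability one. Both algorithms run in expected polynomial time. They rest on a nonlinear PageRank equation in which the links of the leading candidates fade out. We also show that the ordering must depend on the query. For a damping factor above $1/2$, any single random order of $n$ pages that cannot be manipulated on queries with two results inverts, on some graph and with probability at least $1/n$, two pages whose PageRanks differ by a power of $n$.
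\end{abstract}

\section{Introduction}

A link-based ranking is computed from data supplied by the pages that it ranks. The PageRank of Brin and Page~\cite{BP} measures how often a random surfer visits a page, and the owner of the page decides where that surfer goes next. The owner can send the surfer around a link farm and back~\cite{GG}, or remove the links that feed a competitor. The best such strategies are well understood and can be computed efficiently~\cite{FABG}.

One response is to look for the offenders. TrustRank~\cite{TR} restricts teleportation to trusted pages. Fercoq's MaxRank~\cite{Fercoq} goes further and lets the search engine delete links, according to the fixed point of a contracting operator, in order to demote spam. These methods perform well in experiments, but they come with no proof that manipulation stops being profitable. Farach-Colton et al.~\cite{FC} give a variant of PageRank for which the score that a spammer can acquire is bounded in terms of its cost.

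Another response is to remove the incentive. Hopcroft and Sheldon~\cite{HS} observed that the probability that the surfer reaches a page before teleporting does not depend on the outlinks of that page; see also~\cite{LPS}. This protects the \emph{score}. However, clicks depend on the \emph{position}, and a page can still move up by lowering the scores of others. The reputation functions known to prevent this rate a page by a single best path from a trusted source~\cite{CF,TSP}, and so they ignore how many pages endorse it. Tang, Seuken and Parkes~\cite{TSP} study the resulting conflict between incentives and information, and obtain approximate incentive guarantees by mixing scores. Altman and Tennenholtz~\cite{AT} show that exact incentive compatibility contradicts several natural ranking axioms. This leaves a basic question: can a search engine follow the PageRank order, even approximately, while giving a page exactly no reason to manipulate its links?

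Related questions are studied under the name of impartiality. Impartial selection~\cite{AFPT,HM} chooses one vertex of large indegree. Two of its techniques are ancestors of ours: ignoring the votes of a random set of candidates~\cite{AFPT}, and deleting the votes of the leading candidates~\cite{CFHK}. Babichenko, Dean and Tennenholtz~\cite{BDT} select one vertex according to a random walk score, with guarantees in expectation on certain acyclic graphs. For complete rankings, Cembrano, Fischer and Klimm~\cite{CFK} give axiomatic results, and Kahng et al.~\cite{KKKP} approximate voting rules with an error measured in positions. Such an error bound does not prevent a page of negligible score from being listed above a page of large score. We know of no earlier exactly impartial ranking with a sublinear bound on the ratio of the PageRanks of the pairs that it inverts. We call the largest such ratio the distortion.

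In this paper, we show that link deletion answers the question positively. Fix the damping factor $\alpha$, and suppose that the click rate is a known, completely monotone function of the position. We construct a random ordering of any $m$ results in which the expected click rate of a page is exactly independent of its outlinks and of its link farm, provided that the farm receives no teleportation and no outside link. With probability at least $1-\delta$, its distortion is polylogarithmic in $m/\delta$, whatever the size and the structure of the web (Theorem~\ref{thm:main}). For the expected position, the distortion is always bounded by a constant (Theorem~\ref{thm:linear}). In contrast, PageRank, TrustRank and MaxRank all compute one order in advance and use it for every query. We prove that for $\alpha>1/2$ no algorithm of this kind, even a randomized one, can have both properties (Theorem~\ref{thm:static}). For $\alpha=0.85$ and $n$ pages, impartiality then forces a distortion $\Omega(n^{0.68})$ with probability at least $1/n$.

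The construction has three steps. First, we select one page from a set, using a contraction whose fixed point sends no flow through the links of the winner. Second, we apply this selection to random subsets of the results, which tells us how many clicks each page should receive. Third, we show that these click rates can be delivered by orderings that move each page across only a bounded number of PageRank scales.

Our guarantees concern the clicks of one page. They do not cover coalitions of pages with independent sources of PageRank, nor click models such as ``the first ten positions are equally good and the others are worthless''. The exponents in our bounds are large and we have not tried to optimize them.

\section{PageRank and impartial rankings}

The pages are the elements of $[n]=\{1,\dots,n\}$. The links are described by a nonnegative $n\times n$ matrix $S$ with row sums at most $1$. For an ordinary web graph, $S_{xy}$ is the inverse of the outdegree of $x$ if $x$ links to $y$, and is $0$ otherwise. We fix a damping factor $\alpha\in(0,1)$ and a stochastic teleportation vector $z$. The vector $z$ is uniform for the usual PageRank and is supported on trusted pages for TrustRank.

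A \emph{session} starts at a page drawn from $z$. From page $x$, it moves to $y$ with probability $\alpha S_{xy}$, and it ends with the remaining probability. The expected numbers of visits form the row vector
\[
\pi=z(I-\alpha S)^{-1}.
\]
Under the usual convention that a page without outlinks teleports, $\pi$ is proportional to the PageRank. Only ratios will matter, so we call $\pi$ the PageRank. For a vector $f$ and a set $A$, we write $f(A)=\sum_{x\in A}f_x$. From any page, the expected number of visits left in the session, including the current one, is at most $1/(1-\alpha)$. Hence, for every set $H$,
\begin{equation}\label{eq:hit}
\PP(\text{the session visits }H)\ge(1-\alpha)\,\pi(H).
\end{equation}

A query determines a set $R\subseteq[n]$ of $m\ge2$ results, which does not depend on the links. A \emph{ranking} is a bijection $\sigma:R\to[m]$, position $1$ being the top. A \emph{click model} is a vector $u_1\ge\dots\ge u_m\ge0$, where $u_p$ is the click rate of position $p$.

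\begin{defn}
A ranking $\sigma$ has \emph{distortion at most $K$} if $\pi_y\le K\pi_x$ for all $x,y\in R$ such that $\sigma(x)<\sigma(y)$.
\end{defn}

\begin{defn}
Two link matrices $S$ and $S'$ are \emph{$x$-equivalent} if there is a set $F\subseteq[n]\setminus\{x\}$, possibly empty, such that $z(F)=0$, the rows of $S$ and $S'$ outside $F\cup\{x\}$ are equal, and no page outside $F\cup\{x\}$ links to $F$.

A randomized ranking algorithm is \emph{impartial} for $u$ if, for every $x\in R$, it gives the same value of $\EE[u_{\sigma(x)}]$ on any two $x$-equivalent matrices.
\end{defn}

The set $F$ is the link farm of $x$. Creating pages is modelled by using pages that were isolated and have no teleportation mass. When $z$ is uniform, $F$ is empty and the definition concerns the outlinks of $x$ alone.

\begin{defn}
A click model is \emph{completely monotone} if there are $\lambda_1,\dots,\lambda_m\ge0$ such that
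\[
u_p=\sum_{j=1}^m\binom{m-p}{j-1}\lambda_j,\qquad\forall p\in[m].
\]
\end{defn}

The geometric model $u_p=s^{p-1}$, $0\le s\le1$, is completely monotone: take $\lambda_j=(1-s)^{j-1}s^{m-j}$. So are all mixtures of geometric models. These include $u_p=p^{-a}$ for $a>0$ and $u_p=1/\log_2(1+p)$, because
\[
p^{-a}=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}e^{-pt}\,dt,
\qquad
\frac1{\ln(1+p)}=\int_0^\infty(1+p)^{-a}\,da .
\]
Thus the definition covers the discounts of rank-biased precision~\cite{MZ}, reciprocal rank and discounted cumulative gain~\cite{JK}. It also covers $u_p=m-p$, for which $\lambda_2=1$ and the other $\lambda_j$ vanish. For this model, impartiality means that a page cannot change its expected position.

For a nonempty set $Q\subseteq R$, put $\lambda_Q=\lambda_{|Q|}$, and let $U(p)=u_1+\dots+u_p$, with $U(0)=0$. If $x\notin A$, the sets $Q$ that contain $x$ and avoid $A$ have total weight $u_{|A|+1}$. By summation, for disjoint sets $A,A'\subseteq R$,
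\begin{equation}\label{eq:cover}
\sum_{Q:\;Q\cap A=\emptyset,\;Q\cap A'\ne\emptyset}\lambda_Q=U(|A|+|A'|)-U(|A|).
\end{equation}

We shall use two classical facts~\cite{MOA}. Let $a$ and $b$ be nonincreasing vectors with the same sum, such that each partial sum of $a$ is at most the corresponding partial sum of $b$. Then $a=Mb$ for a doubly stochastic matrix $M$ (Hardy, Littlewood and P\'olya). A doubly stochastic matrix is a convex combination of permutation matrices supported on its nonzero entries (Birkhoff), and such a combination can be found in polynomial time. Their use to deliver prescribed click rates comes from work on fair ranking~\cite{SJ,KRL}.

\section{Selecting one page by fading out links}\label{sec:select}

In this section, we select from a nonempty set $Q\subseteq R$ a page of nearly maximal PageRank, in such a way that no page can affect whether it is selected. Ignoring the links of all the candidates may lose a factor of order $|Q|$, for instance when all of them link to one of them. We shall instead ignore the links of a few random candidates and progressively withhold the flow that leaves the leading ones.

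Given a failure probability $\beta\in(0,1/2]$, let $\eta=(1-\alpha)/4$, let $L$ be the least positive integer such that $m\alpha^L\le2\eta$, and set
\begin{equation}\label{eq:param}
J=\Bigl\lceil\log_2\frac{16m}{\eta^2}\Bigr\rceil,\qquad
k=\Bigl\lceil\frac{24L}{\eta}\Bigr\rceil\Bigl\lceil\log_2\frac{3J}{\beta}\Bigr\rceil,\qquad
C=\frac{16k}{\eta^3}.
\end{equation}
For fixed $\alpha$, we have $C=O\bigl(\ln m\cdot\ln(2\ln m/\beta)\bigr)$.

Let $B\subseteq Q$ be a nonempty set of \emph{blocked} pages. For $s,\tau\ge0$, define
\[
w(s,\tau)=\min\bigl\{s,\ \max\{0,(1+\eta)s-\eta\tau\}\bigr\}.
\]
This is the amount withheld from a flow $s$ when the threshold is $\tau$. It equals $0$ for $s\le\eta\tau/(1+\eta)$ and $s$ for $s\ge\tau$. It is continuous, nonincreasing in $\tau$, and nondecreasing in $s$ with slope at most $1+\eta$. For $f\in\mathbb{R}_+^n$, let $\tau(f)\ge0$ be the unique solution of
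\begin{equation}\label{eq:tau}
\sum_{x\in Q\setminus B}w(f_x,\tau)=k\tau .
\end{equation}
We define the outgoing flow $\varphi(f)$ and the operator $T:\mathbb{R}_+^n\to\mathbb{R}_+^n$ by
\[
\varphi_x(f)=\begin{cases}
0&\text{if }x\in B,\\
f_x-w(f_x,\tau(f))&\text{if }x\in Q\setminus B,\\
f_x&\text{if }x\notin Q,
\end{cases}
\qquad\qquad
T(f)=z+\alpha\,\varphi(f)S .
\]
Although the threshold depends on every candidate that is not blocked, equation~\eqref{eq:tau} limits its effect.

\begin{prop}\label{prop:contract}
The operator $T$ is $(1-2\eta)$-contracting in the $\ell_1$ norm. Its unique fixed point $f$ satisfies $f\le\pi$.
\end{prop}

\begin{proof}
We show that $\varphi$ is $(1+2\eta)$-Lipschitz. It is enough to increase a single coordinate $f_x$ by $\Delta>0$, and the only nontrivial case is $x\in Q\setminus B$. The threshold then moves from $\tau$ to some $\tau'\ge\tau$. Put
\[
a=w(f_x+\Delta,\tau')-w(f_x,\tau),\qquad
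b=\sum_{y\in Q\setminus B,\ y\ne x}\bigl(w(f_y,\tau)-w(f_y,\tau')\bigr).
\]
The terms of $b$ are nonnegative, $a\le(1+\eta)\Delta$, and $a-b=k(\tau'-\tau)\ge0$ by~\eqref{eq:tau}. So $\varphi$ changes in norm by
\[
|\Delta-a|+b\le|\Delta-a|+a\le(1+2\eta)\Delta .
\]
Multiplication by $S$ does not increase the $\ell_1$ norm, and $\alpha(1+2\eta)\le1-2\eta$. Finally, $f\le z+\alpha fS$ and $(I-\alpha S)^{-1}$ is nonnegative, so $f\le\pi$.
\end{proof}

\begin{algorithm}[ht]
\caption{Selection of a page in $Q$}\label{alg:select}
\begin{algorithmic}[1]
\STATE If $|Q|\le k$, set $B=Q$. Otherwise, put each page of $Q$ in $B$ independently with probability $1/(12L)$, and set $B=Q$ if no page was drawn.
\STATE Compute the fixed point $f$ of $T$ and $\tau=\tau(f)$.
\STATE Call a page $x\in Q$ \emph{silent} if $x\in B$ or $f_x\ge\tau$.
\STATE Return the silent page with the largest $f_x$, breaking ties by the least index.
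\end{algorithmic}
\end{algorithm}

For a fixed rational $\alpha$ and rational data, the fixed point can be computed exactly in polynomial time. Indeed, fix the affine piece of $w$ that is active at the fixed point for each page of $Q\setminus B$. The equations for $(f,\tau)$, together with nonnegativity and the inequalities that define these pieces, describe a rational polyhedron. This polyhedron is a single point by uniqueness, so $(f,\tau)$ has polynomial encoding length. It is recovered by polynomially many iterations of $T$ in fixed precision, followed by continued fraction rounding~\cite{GLS}.

\begin{prop}\label{prop:impartial}
Fix $B$, and let $S$ and $S'$ be $x$-equivalent. Then $x$ is selected for $S$ if and only if it is selected for $S'$.
\end{prop}

\begin{proof}
Suppose that $x$ is selected for $S$, with fixed point $f$. As $x$ is silent, $\varphi_x(f)=0$. Summing the equation $f=T(f)$ over the farm $F$ gives $f(F)\le\alpha f(F)$, so $f$ vanishes on $F$. Hence $\varphi(f)$ vanishes on $F\cup\{x\}$, and $\varphi(f)S=\varphi(f)S'$. Thus $f$ is also the unique fixed point for $S'$, and the algorithm returns the same page. The converse follows by symmetry.
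\end{proof}

To show that the selected page is good, we compare $f$ with entrance probabilities. For $H\subseteq Q$ and $x\in H$, let $g^H_x$ be the probability that the session visits $H\cup B$ and that its first visit to this set is at $x$. Note that $g^H$ depends on $B$ only through $B\setminus H$.

\begin{prop}\label{prop:entrance}
For all $A\subseteq H\subseteq Q$, the fixed point satisfies
\[
f(A)\ge g^H(A)-\sum_{y\in Q\setminus(H\cup B)}w(f_y,\tau).
\]
In particular, if $B=Q$, the selected page $x$ satisfies $\pi_x\ge\frac{1-\alpha}{|Q|}\max_{y\in Q}\pi_y$.
\end{prop}

\begin{proof}
Let $O=[n]\setminus(H\cup B)$. Let $h_y$ be the probability that a session started at $y$ visits $H\cup B$ and first does so in $A$. Then $h=1$ on $A$, $h=0$ on $(H\cup B)\setminus A$, and $h_y=\alpha(Sh)_y$ on $O$. Moreover $z\cdot h=g^H(A)$. Multiplying $f=T(f)$ by $h$, we get
\[
f(A)+\sum_{y\in O}f_yh_y\ge g^H(A)+\sum_{y\in O}\varphi_y(f)h_y .
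\]
As $0\le h\le1$, the first claim follows. If $B=Q$, take $A=H=Q$. Then $f(Q)\ge(1-\alpha)\pi(Q)$ by~\eqref{eq:hit}, every candidate is silent, and $\pi\ge f$.
\end{proof}

The next proof separates two situations. When few pages are near the top, the fading makes one of them silent. When many are, one of them is blocked.

\begin{prop}\label{prop:accuracy}
With probability at least $1-\beta$, Algorithm~\ref{alg:select} returns a page $x$ such that $\pi_x\ge C^{-1}\max_{y\in Q}\pi_y$.
\end{prop}

\begin{proof}
Let $\pi^*=\max_{y\in Q}\pi_y$. We may assume that $\pi^*>0$ and, by Proposition~\ref{prop:entrance}, that $k<|Q|\le m$. Let $\mathcal T$ be the set of numbers $2^i\pi^*/k$, $i\in\mathbb Z$, that lie in the interval $(\eta^2\pi^*/(8k),\,\pi^*]$. Then $|\mathcal T|\le J$. For $t\in\mathcal T$, we write
\[
H=\{x\in Q:\pi_x\ge t\},\qquad g=g^H,\qquad W=\{x\in H:g_x\ge\eta t/2\}.
\]
We claim that, with probability at least $1-\beta$, the random draw of $B$ is nonempty and satisfies, for all $t\in\mathcal T$:
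\begin{itemize}
\item[(i)] if $\pi(H)\ge kt$, then $g(H)\ge\eta\,\pi(H)$;
\item[(ii)] if $|W|\ge\eta k/2$, then $W\cap B\ne\emptyset$.
\end{itemize}

Fix $t$ such that $\pi(H)\ge kt$, and call the pages of $Q\setminus H$ light. Let $\mathcal E$ be the event that the session visits $H$ and visits at most $L$ distinct light pages before doing so. A session that visits more than $L$ light pages makes at least $L$ moves after its first light page. This has probability at most $mt\alpha^L\le2\eta\,\pi(H)$. By~\eqref{eq:hit},
\[
\mu:=\PP(\mathcal E)\ge2\eta\,\pi(H).
\]
For a light page $y$, let $a_y$ be the probability that $\mathcal E$ occurs and $y$ is visited before $H$. Then
\[
a_y\le\pi_y<t,\qquad\sum_ya_y\le L\mu,\qquad g(H)\ge\mu-\sum_{y\in B\setminus H}a_y .
\]
As a function of the random set $B$, the quantity $X=\sum_{y\in B\setminus H}a_y/t$ is a sum of independent variables in $[0,1]$, with mean at most $\mu/(12t)$. For such a sum, $\PP(X>s)\le2^{-s}$ whenever $s>2e\,\EE X$~\cite[Theorem~1.1]{DP}. Taking $s=\mu/(2t)\ge\eta k$ shows that (i) fails with probability at most $2^{-\eta k}$.

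The set $W\subseteq H$ is determined by $B\setminus H$, which is independent of $B\cap H$. So (ii) fails with probability at most $e^{-\eta k/(24L)}$. The draw is empty with probability at most $e^{-k/(12L)}$. Each of these three bounds is at most $\beta/(3J)$, and the claim follows by a union bound.

Assume now that (i) and (ii) hold, and let $\tau_0=\eta\pi^*/(2k)$. As $\pi\ge f$, it is enough to find a silent page with $f_x\ge\eta^2\tau_0/8=\pi^*/C$.

Suppose first that $\tau<\tau_0$, and take $t=\pi^*/k$. Then $\pi(H)\ge\pi^*=kt$. By Proposition~\ref{prop:entrance}, \eqref{eq:tau} and (i),
\[
f(H)\ge\eta\,\pi(H)-k\tau\ge\frac\eta2\,\pi(H)\ge\frac{\eta t}2\,|H|=\tau_0|H| .
\]
So some $x\in H$ has $f_x\ge\tau_0>\tau$, and this page is silent.

Suppose next that $\tau\ge\tau_0$. If a candidate has $f_x\ge\tau$, it is silent and we are done. So we assume that $f<\tau$ on $Q$. Choose $t=2^i\pi^*/k$ with $\eta\tau/4<t\le\eta\tau/2$. A candidate with $w(f_y,\tau)>0$ has $\pi_y\ge f_y>\eta\tau/(1+\eta)\ge t$. Such candidates exist by~\eqref{eq:tau}, so $t\in\mathcal T$, and they all belong to $H$. Therefore $\pi(H)\ge k\tau\ge kt$, and Proposition~\ref{prop:entrance} gives $g_x\le f_x<\tau$ for every $x\in H$. By (i),
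\[
\tau|W|\ge g(W)\ge\eta\,\pi(H)-\frac{\eta t}2|H|\ge\frac\eta2\,\pi(H)\ge\frac{\eta k\tau}2 .
\]
By (ii), $W$ contains a blocked page $x$. It is silent and $f_x\ge g_x\ge\eta t/2>\eta^2\tau_0/8$.
\end{proof}

\section{The FadeRank algorithm}

One cannot obtain an impartial ranking by simply repeating Algorithm~\ref{alg:select}, because a page that is not selected may influence which competitor is removed from the pool. We therefore use the selection only to decide how many clicks each page deserves.

Let $u$ be completely monotone. A \emph{selection rule} $\xi$ gives a probability distribution $\xi(\cdot,Q)$ on each nonempty set $Q\subseteq R$. Its \emph{click vector} is
\begin{equation}\label{eq:clicks}
c_x=\sum_{Q\ni x}\lambda_Q\,\xi(x,Q),\qquad x\in R .
\end{equation}
By~\eqref{eq:cover}, we have $c(A)\le U(|A|)$ for all $A\subseteq R$, with equality for $A=R$. Hence $c=Mu$ for a doubly stochastic matrix $M$, and $c$ is the vector of expected clicks of a random ranking. The same kind of inequality characterizes reduced forms in auction theory~\cite{Border}. The difficulty is to find such a random ranking with small distortion.

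Let $C>1$. We say that $\xi$ is \emph{$C$-accurate} if $\xi(x,Q)>0$ implies $\pi_x\ge C^{-1}\max_{y\in Q}\pi_y$. We give each page $x\in R$ with $\pi_x>0$ the \emph{level}
\[
\ell(x)=1+\Bigl\lfloor\log_C\bigl(\max_{y\in R}\pi_y/\pi_x\bigr)\Bigr\rfloor .
\]
The pages with $\pi_x=0$ all get the level $\ell_{\max}+16$, where $\ell_{\max}$ is the largest level just defined, or $0$ if there is none. For $j\in\mathbb Z$, let $A_j=\{x\in R:\ell(x)\le j\}$ and $N_j=|A_j|$. For $b\in\mathbb Z$, \emph{block $b$} is the possibly empty interval of positions $(N_{4b},N_{4b+4}]$. A position in block $b$ is \emph{admissible} for $x$ if
\[
4b-5\le\ell(x)\le4b+10 .
\]
Let $\mathcal A$ be the polytope of doubly stochastic matrices $(M_{xp})$ that vanish whenever $p$ is not admissible for $x$.

\begin{prop}\label{prop:round}
A ranking that gives every page an admissible position has distortion at most $C^{16}$. If $\xi$ is $C$-accurate, its click vector is of the form $c=Mu$ with $M\in\mathcal A$.
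\end{prop}

\begin{proof}
If $x$ is above $y$ in such a ranking, then $\ell(x)\le\ell(y)+15$. If $\pi_y>0$, this forces $\pi_x>0$ and $\pi_y/\pi_x<C^{\ell(x)-\ell(y)+1}\le C^{16}$. This proves the first claim.

For the second, we only use that the level of the page selected in $Q$ exceeds the least level in $Q$ by at most one. We shall pass from $u$ to $c$ by two rounds of local averaging.

\emph{Sorting by $c$ nearly respects the levels.}
A page $x$ of level $j$ is selected in every set $Q\ni x$ that avoids $A_{j+1}\setminus\{x\}$, and in no set that meets $A_{j-2}$. By~\eqref{eq:cover},
\[
u_{N_{j+1}}\le c_x\le u_{N_{j-2}+1}.
\]
So $c_x\ge c_y$ whenever $\ell(y)\ge\ell(x)+3$. We number the pages so that $c_1\ge\dots\ge c_m$, breaking ties by increasing level. Then a page of level $j$ has its number in $(N_{j-3},N_{j+2}]$. In particular,
\begin{equation}\label{eq:sorted}
N_{4b}<i\le N_{4b+8}\quad\Longrightarrow\quad4b-1\le\ell(i)\le4b+10 .
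\end{equation}
Let $E(p)=c_1+\dots+c_p$. The functions $E$ and $U$ are concave on $\{0,\dots,m\}$, satisfy $E\le U$, and agree at $0$ and $m$.

\emph{In each block, $E$ reaches the chord of $U$.}
The page selected in $Q$ belongs to $A_j$ if $Q$ meets $A_{j-1}$. It also does if $Q$ avoids $A_{j-1}$ and level $j+1$, and meets level $j$. Put $N'_j=N_{j-1}+N_{j+1}-N_j$, which lies in $[N_{j-1},N_{j+1}]$. By~\eqref{eq:cover},
\begin{equation}\label{eq:prefix}
E(N_j)\ge c(A_j)\ge U(N_{j-1})+U(N_{j+1})-U(N'_j).
\end{equation}
Consider a nonempty block $b$, and let $\chi$ be the affine function equal to $U$ at $N_{4b}$ and $N_{4b+4}$. The function $D=U-\chi$ is concave and nonnegative on $[N_{4b},N_{4b+4}]$. So it is monotone on $[N_{j-1},N_{j+1}]$ for at least one $j\in\{4b+1,4b+3\}$. For this $j$, inequality~\eqref{eq:prefix} gives
\begin{equation}\label{eq:chord}
E(N_j)-\chi(N_j)\ge D(N_{j-1})+D(N_{j+1})-D(N'_j)\ge0 .
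\end{equation}

\emph{An intermediate vector.}
Let $V$ be the least concave majorant of the function that equals $U$ at the points $N_{4b}$, $b\in\mathbb Z$, and equals $E$ at the other points of $\{0,\dots,m\}$. Then $E\le V\le U$, and $V(N_{4b})=U(N_{4b})$ for all $b$.

For each $b$, there is an integer $q_b\in[N_{4b},N_{4b+4}]$ such that $V(q_b)=E(q_b)$. If block $b$ is empty, this follows from~\eqref{eq:prefix} with $j=4b+1$. Otherwise, suppose that $V>E$ at all integers of this interval. A least concave majorant changes slope only at points where it touches the majorized function. So $V=\chi$ on the interval, which contradicts~\eqref{eq:chord}.

Let $v_p=V(p)-V(p-1)$, which is nonincreasing in $p$. On each block, the partial sums of $v$ are at most those of $u$ and the totals are equal. Hence $v=M'u$, where $M'$ is doubly stochastic and block diagonal. For the same reason, $c=M''v$, where $M''$ is doubly stochastic and block diagonal with respect to the intervals $(q_b,q_{b+1}]$.

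Let $M=M''M'$, so that $c=Mu$. Suppose that $M_{ip}>0$ and $i\in(q_b,q_{b+1}]$. As $(q_b,q_{b+1}]\subseteq(N_{4b},N_{4b+8}]$, the position $p$ lies in block $b$ or in block $b+1$. In both cases it is admissible for page $i$, by~\eqref{eq:sorted}.
\end{proof}

From now on, $c$ is the click vector of Algorithm~\ref{alg:select}, and $C$ is given by~\eqref{eq:param}. By Proposition~\ref{prop:impartial}, the coordinate $c_x$ is the same for $x$-equivalent matrices. By Proposition~\ref{prop:accuracy}, the selection rule can be written as $(1-\beta)\xi+\beta\xi'$, where $\xi$ is $C$-accurate and $\xi'$ is some selection rule. Hence $c$ belongs to the polytope
\begin{equation}\label{eq:K}
\mathcal K=\bigl\{\,((1-\beta)M+\beta M')u\ :\ M\in\mathcal A,\ M'\text{ doubly stochastic}\,\bigr\}.
\end{equation}
This already proves that an impartial ranking of small distortion exists. Note that the polytope $\mathcal A$ depends on the reported links. This is harmless, since every choice of $M$ and $M'$ that represents $c$ gives each page the same expected clicks.

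The sum~\eqref{eq:clicks} has exponentially many terms, and replacing it by an estimate would only give approximate impartiality. Following an idea of Dughmi et al.~\cite{DHKN}, we remove the error with a Bernoulli factory. We use the following theorem of Huber~\cite{Huber}. Given $G>1$ and independent flips of a coin of unknown bias $p\le1/(2G)$, one can produce a flip of bias exactly $Gp$ with at most $19G$ flips in expectation.

If $u$ is constant, every algorithm is impartial and we sort by $\pi$. Otherwise, we subtract a constant and rescale so that $u_m=\lambda_1=0$ and $u_1=1$. This changes neither complete monotonicity nor impartiality. For $\delta\in(0,1/2]$, we set
\[
\beta=\frac\delta2,\qquad
u'=\frac{u_2+\dots+u_m}{m-1},\qquad
\theta=\frac{1-\beta}{\beta(1-u')},\qquad
G=\theta m^2,\qquad
\nu=\lceil4G^2\rceil .
\]
As $1/(m-1)\le1-u'\le1$, we have $1<\theta\le m/\beta$.

A \emph{trial} consists of the following steps. Draw $\nu$ independent sets $Q$ with probabilities $\lambda_Q/U(m)$, by drawing first the size and then a uniform set of that size. Run Algorithm~\ref{alg:select} on each of them. Let $\hat c_x$ be $U(m)$ times the fraction of runs that return $x$. By linear programming, with a fixed tie-breaking rule, find matrices $M,M'$ as in~\eqref{eq:K} for which the point $\tilde c\in\mathcal K$ that they define minimizes $\norm{\hat c-\tilde c}_\infty$. The \emph{residual} of the trial is $r=\hat c-\tilde c$. We write $r_x^+$ and $r_x^-$ for the positive and negative parts of $r_x$, and $\rho=\EE r$.

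\begin{prop}\label{prop:factory}
The numbers $1/m+\theta\rho_x$, $x\in R$, form a probability distribution. It can be sampled exactly with $O(G)$ trials in expectation.
\end{prop}

\begin{proof}
The vectors $\hat c$ and $\tilde c$ are nonnegative with sum $U(m)\le m$. So $\rho(R)=0$ and $|r_x|\le m$. Since $\EE\hat c=c$ and $c\in\mathcal K$,
\[
\EE|r_x|\le\EE\norm{\hat c-c}_\infty\le\bigl(\EE\norm{\hat c-c}_2^2\bigr)^{1/2}\le\frac m{\sqrt\nu}\le\frac m{2G}.
\]
One fresh trial gives a flip of bias $\EE r_x^+/m$ or $\EE r_x^-/m$, as we wish, and both biases are at most $1/(2G)$. By Huber's theorem, we can flip coins of bias $\theta m\,\EE r_x^+$ and $\theta m\,\EE r_x^-$.

Draw $x$ uniformly in $R$. With probability $1/2$, accept it if the first coin shows heads. With probability $1/2$, accept it if the second coin shows tails. Given $x$, the acceptance probability is $(1+\theta m\rho_x)/2$, and its average over $x$ is $1/2$. Repeating until acceptance takes two rounds in expectation and returns $x$ with probability $1/m+\theta\rho_x$.
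\end{proof}

\begin{algorithm}[ht]
\caption{FadeRank}\label{alg:rank}
\begin{algorithmic}[1]
\STATE Flip a coin that shows heads with probability $1-\beta$.
\IF{it shows heads}
\STATE Run one trial, giving matrices $M$ and $M'$.
\STATE Choose $M$ with probability $1-\beta$ and $M'$ otherwise.
\STATE Return a ranking drawn from a Birkhoff decomposition of the chosen matrix.
\ELSE
\STATE Draw $x$ with probability $1/m+\theta\rho_x$, as in Proposition~\ref{prop:factory}.
\STATE Return $x$ in first position, followed by the other pages in uniformly random order.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For each $\alpha\in(0,1)$, there is a constant $a_\alpha$ with the following property. For every teleportation vector, every set of $m\ge2$ results, every completely monotone click model $u$ and every $\delta\in(0,1/2]$, FadeRank is impartial for $u$. On every link matrix, with probability at least $1-\delta$, it returns a ranking of distortion at most
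\[
\Bigl(a_\alpha\,\ln m\cdot\ln\frac{2\ln m}\delta\Bigr)^{16}.
\]
For a fixed rational $\alpha$ and rational data, its expected running time is polynomial in the input length and $1/\delta$.
\end{thm}

\begin{proof}
In the first branch, the expected click rate of $x$ is $\EE\tilde c_x=c_x-\rho_x$. In the second branch, it is
\[
u'+(1-u')\Bigl(\frac1m+\theta\rho_x\Bigr)=\frac{U(m)}m+\frac{1-\beta}\beta\,\rho_x .
\]
The terms in $\rho_x$ cancel in the mixture, and
\[
\EE[u_{\sigma(x)}]=(1-\beta)c_x+\beta\,\frac{U(m)}m .
\]
By Proposition~\ref{prop:impartial}, this is the same for $x$-equivalent matrices.

With probability $(1-\beta)^2\ge1-\delta$, the ranking is drawn from a matrix $M\in\mathcal A$. It then has distortion at most $C^{16}$ by Proposition~\ref{prop:round}, and \eqref{eq:param} gives the stated bound. Finally, a trial takes polynomial time, and the expected number of trials is $O(G)=O(m^3/\delta)$.
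\end{proof}

When only small sets have positive weight, neither fading nor sampling is needed, and the distortion does not depend on $m$.

\begin{thm}\label{thm:linear}
Let $d\ge1$, and let $u$ be a completely monotone click model with $\lambda_j=0$ for all $j>d+1$. There is a randomized ranking algorithm, impartial for $u$, whose output always has distortion at most $((d+1)/(1-\alpha))^{16}$. For fixed $d$ and rational data, it runs in expected polynomial time.

In particular, with distortion always at most $(2/(1-\alpha))^{16}$, one can make the expected position of every page independent of its outlinks and of its link farm.
\end{thm}

\begin{proof}
Use the deterministic selection with $B=Q$ on the sets of size at most $d+1$. Its fixed point is the solution of a linear system. On larger sets, whose weight is zero, select a page of maximal PageRank. By Proposition~\ref{prop:entrance}, this rule is $C$-accurate with $C=(d+1)/(1-\alpha)$. By Proposition~\ref{prop:impartial}, the coordinate $c_x$ of its click vector is the same for $x$-equivalent matrices. Compute $c$ by enumeration, find $M\in\mathcal A$ with $Mu=c$ by linear programming, and draw a ranking from a Birkhoff decomposition of $M$. Proposition~\ref{prop:round} shows that $M$ exists and bounds the distortion. The last claim is the case $u_p=m-p$.
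\end{proof}

\section{Query-independent rankings}

FadeRank deletes links according to the set of results. We now show that the dependence on the query cannot be avoided, for the usual PageRank and the usual range of damping factors.

A \emph{query-independent} algorithm maps each web graph to a random linear order of $[n]$, and answers a query by restricting this order to the results. We write $y\succ x$ if $y$ is above $x$. Suppose that the algorithm is impartial on all queries with two results, for a click model with $u_1>u_2$. Then $\PP(y\succ x)$ does not depend on the outlinks of $x$, nor on those of $y$. This is a randomized form of the rank-strategyproofness of~\cite{CF,TSP}.

\begin{thm}\label{thm:static}
Let $1/2<\alpha<1$, let $r\ge1$ be an integer, let $n\ge\frac2\alpha(1+\frac1\alpha)^r$, and let $z$ be uniform. For every query-independent algorithm that is impartial on queries with two results, there are a graph on $[n]$ with outdegrees at most one and distinct pages $x,y$ such that
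\[
\pi_x\ge\tfrac12(2\alpha)^r\,\pi_y
\qquad\text{and}\qquad
\PP(y\succ x)\ge2^{-r-1}\ge\frac1n .
\]
\end{thm}

\begin{proof}
We rescale $z$ so that all its entries equal $1$, and we only consider graphs with outdegrees at most one. Put $K=\frac12(2\alpha)^r$ and $\varepsilon=2^{-r-1}$. Suppose, for a contradiction, that in every such graph $\pi_x\ge K\pi_y$ implies $\PP(y\succ x)<\varepsilon$.

We define trees $\mathcal T_s(a)$, for $a\ge\alpha^{-s}$, with links directed toward the root. The tree $\mathcal T_0(a)$ is a root to which $\lfloor(a-1)/\alpha\rfloor$ other pages link. It has at most $a/\alpha$ pages, and the PageRank of its root lies in $[a/2,a]$. The tree $\mathcal T_s(a)$ consists of a copy of $\mathcal T_{s-1}(a)$ with root $y$, a disjoint copy of $\mathcal T_{s-1}(\alpha a)$ with root $y'$, and a link from $y$ to $y'$. Its root is $y'$. By induction, $\mathcal T_s(a)$ has at most $(1+\alpha)^sa/\alpha$ pages, and its root has PageRank at least $\frac12(2\alpha)^sa$.

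We prove the following claim by induction on $s$. \emph{Suppose that $\mathcal T_s(a)$ is a connected component of the graph, and that $x$ is a page outside it, without outlinks, such that $\pi_x\ge Ka$. Then the root of $\mathcal T_s(a)$ is above $x$ with probability less than $2^s\varepsilon$.}

For $s=0$, this is our assumption. For $s\ge1$, let $y$ and $y'$ be as in the construction. Add a link from $x$ to $y$. This does not change $\PP(y'\succ x)$. In the new graph,
\[
\PP(y'\succ x)\le\PP(y\succ x)+\PP(y'\succ y).
\]
The first term does not change if we delete the outlinks of $x$ and $y$. After this deletion, $\mathcal T_{s-1}(a)$ is a component with root $y$, and $\pi_x\ge Ka$. So the first term is less than $2^{s-1}\varepsilon$. The second term does not change if we delete only the outlink of $y$. After this deletion, $\mathcal T_{s-1}(\alpha a)$ is a component with root $y'$, the page $y$ has no outlink, and $\pi_y\ge\alpha\pi_x\ge K\alpha a$. So the second term is also less than $2^{s-1}\varepsilon$. This proves the claim.

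Now take $a=\alpha^{-r}$, and let the graph consist of two disjoint copies of $\mathcal T_r(a)$ and of isolated pages. The bound on $n$ allows this. Both roots have PageRank at least $Ka$ and no outlink. By the claim, each of them is above the other with probability less than $2^r\varepsilon=1/2$, which is impossible. Finally, $n\ge2^{r+1}$ because $\alpha<1$.
\end{proof}

Taking $r$ as large as possible, the ratio in Theorem~\ref{thm:static} is $\Omega(n^\kappa)$ for fixed $\alpha$, where
\[
\kappa=\frac{\ln(2\alpha)}{\ln(1+1/\alpha)} .
\]
For $\alpha=0.85$, this exponent is larger than $0.68$. Thus an impartial order prepared in advance has, on some graph, polynomial distortion with probability at least $1/n$. In comparison, Theorem~\ref{thm:main} with $\delta=1/(2n)$ orders the results of any given query with distortion polylogarithmic in $n$, and fails with a smaller probability.

\end{document}
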